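# The Price of Sharpness in Breakdown Analysis for Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the breakdown analysis of Picchetti (2025) can be improved, for the conclusion that the Local Average Treatment Effect on a binary outcome is positive under joint $c$-dependence. I consider distributions that satisfy the testable implications of the instrumental variables model. They have $K$ covariate cells of comparable size, within-cell probabilities bounded away from zero, and a reduced form between zero and a small number $b$.

Without covariates, the existing breakdown point is exact. With covariates, the sharp breakdown point can be larger by any prescribed factor, if the floor on the probabilities is low enough. It is also much harder to learn. With $L=\log(eK)$ and $N\gtrsim KL$ observations, its minimax error has exact order
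$$\min\left\{b,\ \left(\frac{b^2K}{NL^3}\right)^{1/4},\ \left(\frac{K}{NL}\right)^{1/2}\right\}.$$
In that range an error of $o(b)$ requires $N\gg K/(b^2L^3)$, whereas $N\gg 1/b^2$ suffices for the existing breakdown point. Below the former threshold, for large $K$ and $b\lesssim L^{-2}$, every valid lower confidence bound essentially fails to beat the existing breakdown point at some distribution where the true gain exceeds the prescribed factor. The lower bounds hold with a strong instrument and a known propensity score.

## 1 Introduction

A conclusion drawn from an instrumental variable (IV) is only as credible as the claim that the instrument is as good as randomly assigned. A breakdown point measures how badly that claim must fail before the conclusion is lost. Picchetti (2025) develops this analysis for binary outcomes, measuring failures of independence by $c$-dependence (Masten and Poirier, 2018). That paper bounds the Local Average Treatment Effect (LATE) and estimates breakdown points at the $\sqrt N$ rate when the number of covariate cells is fixed.

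Those bounds treat the two values of the instrument separately. Monotonicity and exclusion link the two, so the resulting breakdown point $c^*$ may lie below the sharp breakdown point $c^\#$. I study how much of this gap can be recovered from data, for the conclusion that the LATE is positive.

I work with distributions that satisfy the testable implications of the IV model, with $K$ cells of comparable size and within-cell probabilities bounded below. The reduced form lies between zero and a small number $b$. This is the scale at which sensitivity matters: in the application of Picchetti (2025), the reduced form is $0.008$ in absolute value and the breakdown point is $0.004$.

In the population, the gap is due entirely to covariates. If $K=1$, then $c^\#=c^*$. With covariates, $c^\#/c^*$ can exceed any $A\ge1$, in examples whose within-cell probabilities are all at least a constant multiple of $1/A$.

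My first main result is the minimax rate for $c^\#$, up to constants and jointly in $(N,K,b)$, for $N\gtrsim K\log(eK)$. It has three regimes. In the first, no estimator has a better rate than the constant zero. In the second the error falls like $N^{-1/4}$, and only in the third does it fall like $N^{-1/2}$. To learn $c^*$ it is enough to have $N\gtrsim K\log(eK)$ and $N\gg b^{-2}$. To learn $c^\#$, the costs $K$ and $b^{-2}$ multiply, up to a factor $\log^3(eK)$.

My second main result concerns a researcher who only wants to certify some improvement. For large $K$ and small $b$, I construct two sets of distributions with nearly the same $c^*$. In one, $c^\#=c^*$. In the other, $c^\#\ge Ac^*$. They cannot be told apart when $N$ is below a small multiple of $K/(b^2\log^3K)$. In this worst-case sense the conservative breakdown point cannot be improved, even though it is far from sharp.

**Related Literature:** Three lines of work are relevant. The first is sensitivity analysis for instruments. Picchetti (2026) extends the 2025 bounds to allow defiers, again bounding the two potential outcomes separately. Masten and Poirier (2021) and Diegert, Masten and Poirier (2026) relax exogeneity without first-stage monotonicity. Duarte (2026) computes sharp sensitivity bounds in general discrete models. My Lemma 1 solves an elementary linear program of this kind and serves only as a tool.

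The second is inference on breakdown values and covariate-assisted bounds. Kline and Santos (2013), Masten and Poirier (2020) and Picchetti (2025, 2026) give limit theory with a fixed number of cells. Levis et al. (2025) handle the nonsmoothness of covariate-assisted IV bounds by margin conditions or smoothing. I impose no margin condition and let $K$ grow. I am not aware of an earlier minimax rate for an IV breakdown point.

The third is the estimation of nonsmooth functionals, from which I take the methods. Moment-matched priors and unbiased estimation of approximating polynomials come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Localization by a pilot sample follows Wu and Yang (2016) and Jiao, Han and Weissman (2018). Those papers also exploit the finer resolution of polynomials near an endpoint.

The closest lower bound is in Blanchard, Carpentier and Gutzeit (2018), which builds on Juditsky and Nemirovski (2002). They show that testing whether a Gaussian mean lies in the orthant of $\mathbb R^d$ needs a separation of order at least $\sqrt{d/(n\log^3d)}$, and give an upper bound of order $\sqrt{d/n}$. The same scale appears here in a different problem. Every distribution in my lower bounds satisfies the model's inequalities, the kink is located at the unknown parameter, and the upper and lower bounds match.

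**Outline of the paper:** Section 2 sets up the model. Section 3 gives the sharp bound for the effect of assignment, and Section 4 compares the two breakdown points. Section 5 presents the examples behind the lower bounds. Section 6 contains the main results and Section 7 concludes. Proofs are in Appendix A and auxiliary lemmas are in Appendix B.

## 2 Framework

The instrument $Z$, treatment $D$ and outcome $Y$ are binary, and $X\in\{1,\dots,K\}$. Write $P$ for the distribution of $(Y,D,Z,X)$, and let
$$q_x=\mathbb P(X=x),\qquad p_{z|x}=\mathbb P(Z=z\mid X=x),\qquad f_z(y,d\mid x)=\mathbb P(Y=y,D=d\mid Z=z,X=x).$$
With $p_{Y|z,x}=\mathbb P(Y=1\mid Z=z,X=x)$, the reduced form is
$$\Delta=\sum_xq_x\Delta(x),\qquad \Delta(x)=p_{Y|1,x}-p_{Y|0,x}.$$
I drop $x$ when working inside one cell. I write $u\wedge v=\min\{u,v\}$ and $u_+=\max\{u,0\}$.

A *structure* is a distribution of $(Y(0),Y(1),D(0),D(1),Z,X)$ with $D(1)\ge D(0)$. It generates the data through $D=D(Z)$ and $Y=Y(D)$, so monotonicity and exclusion are built in. Let $W(z)=(Y(D(z)),D(z))$.

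The intention-to-treat effect $\tau_Y=\mathbb E[Y(D(1))-Y(D(0))]$ equals the LATE times the share of compliers. Whenever $\tau_Y\neq0$, the LATE is therefore well defined and has the sign of $\tau_Y$.

**Definition** (Picchetti, 2025)**:** A structure satisfies *joint $c$-dependence* if
$$\left|\mathbb P(Z=1\mid W(z)=w,X=x)-p_{1|x}\right|\le c$$
for both values of $z$ and all $(w,x)$ of positive probability. Let $\mathcal M(c,P)$ be the set of such structures that generate $P$.

**Assumption 1:** For a constant $\kappa>0$ and all $(y,d,z,x)$, we have $\kappa/K\le q_x\le 1/(\kappa K)$, $p_{z|x}\ge\kappa$ and $f_z(y,d\mid x)\ge\kappa$.

**Assumption 2:** In every cell and for $y\in\{0,1\}$,
$$s(y,1):=f_1(y,1)-f_0(y,1)\ge0,\qquad s(y,0):=f_0(y,0)-f_1(y,0)\ge0.$$

These are the inequalities of Balke and Pearl (1997); see also Kitagawa (2015). They say that the baseline model with an independent instrument is not refuted.

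**Assumption 3:** $0\le\Delta\le b$, where $0<b\le\kappa^2/8$.

A negative reduced form is covered by relabeling the outcome. Let $\mathcal P(K,b)$ be the set of distributions satisfying Assumptions 1–3. The data are $N$ independent draws from $P$.

## 3 Partial Identification under Joint $c$-dependence

For $c<\min_{z,x}p_{z|x}$, define in each cell
$$\alpha_z=\frac{c}{p_z+c},\qquad \beta_z=\frac{c}{p_z-c}.$$
The lower bound for $\tau_Y$ in Section 3.2 of Picchetti (2025) can be written as
$$\tau^{LB}(c)=\sum_xq_x\Big[\Delta(x)-\min\{\alpha_1p_{Y|1,x},\ \beta_1(1-p_{Y|1,x})\}-\min\{\beta_0p_{Y|0,x},\ \alpha_0(1-p_{Y|0,x})\}\Big].\tag{1}$$
The numerator of the LATE bound in Theorem 3 of that paper, averaged over cells, is at most $\tau^{LB}(c)$. I use the stronger bound (1) as the benchmark.

The sharp bound also depends on two of the slacks in Assumption 2, namely $s_1=s(1,1)$ and $s_0=s(0,0)$. Let
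$$\begin{aligned}
H_1&=\min\big\{\alpha_1f_1(1,0)+[\alpha_1f_1(1,1)\wedge p_0s_1],\ \ \beta_1f_1(0,1)+[\beta_1f_1(0,0)\wedge p_0s_0]\big\},\\
H_0&=\min\big\{\beta_0f_0(1,0)+[\beta_0f_0(1,1)\wedge p_1s_1],\ \ \alpha_0f_0(0,1)+[\alpha_0f_0(0,0)\wedge p_1s_0]\big\},
\end{aligned}$$
and
$$\tau^\#(c)=\sum_xq_x\big[\Delta(x)-H_1(c,x)-H_0(c,x)\big].\tag{2}$$

**Lemma 1.** *Suppose all $f_z(y,d\mid x)$ are positive and $c<\min_{z,x}p_{z|x}$. If $\mathcal M(c,P)$ is nonempty, then the minimum of $\tau_Y$ over it is $\tau^\#(c)$, and $p_0s_j\ge-\beta_1$ for $j=0,1$ in every cell. Under Assumption 2, $\mathcal M(c,P)$ is nonempty.*

Formula (1) is formula (2) with $s_0=s_1=\infty$. This difference drives the results below. Apart from $\Delta(x)$, the summand in (1) is a function of the cell probabilities with Lipschitz constant $O(c)$. The summand in (2) has additional kinks where a slack is of order $c$, and there its slope changes by an amount of order one.

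## 4 Breakdown Analysis

The existing and the sharp breakdown points for a positive LATE are
$$c^*=\inf\{c:\tau^{LB}(c)\le0\},\qquad c^\#=\inf\{c:\ \tau_Y\le0\text{ for some structure in }\mathcal M(c,P)\}.$$

**Lemma 2.** *Under Assumptions 1–3, the functions $\tau^{LB}$ and $\tau^\#$ are continuous on $[0,\kappa/2]$, equal $\Delta$ at zero, and decrease at rate at least $\kappa/2$. Their unique roots there are $c^*$ and $c^\#$, and*
$$\kappa\Delta/2\le c^*\le c^\#\le2\Delta/\kappa .$$

Thus every admissible structure has a positive LATE when $c<c^\#$, and some admissible structure has a negative LATE when $c>c^\#$. For fixed $\kappa$ both breakdown points are $O(b)$, so an informative estimator needs an error that is small relative to $b$.

Without covariates there is nothing to improve.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $K=1$. Then*
$$c^\#=c^*=\max_{y}\left|\mathbb P(Z=1\mid Y=y)-\mathbb P(Z=1)\right|.$$

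## 5 A Family of Examples

For $\theta\in[0,1/2]^K$ and $\eta\in(0,1]$, define $P_{\theta,\eta}$ by $q_x=1/K$, $p_{1|x}=1/2$ and the following table.

| $(y,d)$ | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $8f_0(y,d\mid x)$ | $1$ | $\eta$ | $1$ | $6-\eta$ |
| $8f_1(y,d\mid x)$ | $1+\theta_x$ | $\eta$ | $6-\eta-\theta_x$ | $1$ |

Assumption 2 holds, and Assumption 1 holds for every $\kappa\le\eta/8$. The first stage is at least $1/2$ in every cell. The reduced form is $\bar\theta/8$, where $\bar\theta=K^{-1}\sum_x\theta_x$.

Let $\mathsf c(t)=t/(4+2t)$ and
$$G_\theta(t)=\frac1K\sum_x(\theta_x-t)_+-\eta t .$$
The function $G_\theta$ is strictly decreasing and $2$-Lipschitz. Its root $t^\#$ lies in $[0,1/2]$.

**Lemma 3.** *Under $P_{\theta,\eta}$, we have $c^\#=\mathsf c(t^\#)$ and $c^*=\mathsf c(t^*)$, where $t^*=\bar\theta/(1+\eta)$. The value of $c^\#$ is unchanged if joint $c$-dependence is strengthened to*
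$$\left|\mathbb P(Z=1\mid Y(0),Y(1),D(0),D(1),X)-1/2\right|\le c.\tag{3}$$

For a numerical illustration, take $\eta=0.1$ and $\bar\theta=0.05$, so that $c^*=1/90$. If every $\theta_x$ equals $0.05$, then $c^\#=1/90$ too. If $\theta_x=0.5$ in one tenth of the cells and is zero elsewhere, then $c^\#=1/18$, which is five times larger. In particular, the bounds in Theorem 3 of Picchetti (2025) do not in general yield the sharp set for the unconditional LATE.

Condition (3) is the marginal sensitivity model of Tan (2006), applied to the instrument with the full response type as the confounder. All lower bounds below use only the family $P_{\theta,\eta}$, so they hold in that model as well.

## 6 Estimation and Inference

Let
$$L=\log(eK),\qquad h=\sqrt{\frac{K}{NL^3}}.$$
In this section $C$ and $C_0$ denote sufficiently large constants that depend only on $\kappa$.

### 6.1 Estimating the Bounds

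The natural estimator replaces the probabilities in (2) by sample frequencies. It can report robustness when there is none.

**Proposition 2.** *Let $P=P_{0,1}$, for which $\Delta=c^\#=0$. There is an absolute constant $\gamma>0$ with the following property. If $K\to\infty$ and $N\ge32KL$, then with probability tending to one the sample analogue of (2) is positive for all $c\le\gamma\sqrt{K/N}$.*

The bias can be reduced. In each cell, I use a pilot sample to locate the arguments of $H_1+H_0$. I then approximate that function by a polynomial near the pilot estimate, and estimate the polynomial without bias from the remaining observations.

**Proposition 3.** *Suppose Assumption 1 holds, $N\ge C_0KL$ and $0<c\le\kappa/2$. There are estimators, depending on $\kappa$ but not otherwise on $P$, such that*
$$\Big(\mathbb E\big[\hat\tau^{LB}(c)-\tau^{LB}(c)\big]^2\Big)^{1/2}\le C\big(N^{-1/2}+c\,hL\big)$$
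*and, whenever $\mathcal M(c,P)$ is nonempty,*
$$\Big(\mathbb E\big[\hat\tau^{\#}(c)-\tau^{\#}(c)\big]^2\Big)^{1/2}\le C\big(h+\min\{\sqrt{ch},\,hL\}\big).$$

Assumption 2 is not needed here. The result therefore also covers data generated by a $c$-dependent instrument that violates the Balke–Pearl inequalities.

### 6.2 The Minimax Rate

**Theorem 1.** *Fix $\kappa\in(0,1/32]$. Let $K\ge1$, $N\ge C_0KL$ and $0<b\le\kappa^2/8$, and set*
$$R=\min\{b,\ \sqrt{bh},\ hL\}.$$

*(a) The sharp breakdown point satisfies*
$$C^{-1}R\ \le\ \inf_{\hat c}\sup_{P\in\mathcal P(K,b)}\mathbb E_P|\hat c-c^\#(P)|\ \le\ CR .$$
*The lower bound holds even if $P$ is known to be of the form $P_{\theta,\eta}$, for a suitable known $\eta\in[1/4,1/2]$.*

*(b) The existing breakdown point satisfies*
$$\inf_{\hat c}\sup_{P\in\mathcal P(K,b)}\mathbb E_P|\hat c-c^*(P)|\ \le\ C\big(N^{-1/2}+b\,hL\big).$$

The three regimes in part (a) are as follows.

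| Sample size | Minimax error for $c^\#$ |
|---|---|
| $N\le K/(b^2L^3)$ | $b$ |
| $K/(b^2L^3)\le N\le KL/b^2$ | $\big(b^2K/(NL^3)\big)^{1/4}$ |
| $N\ge KL/b^2$ | $\big(K/(NL)\big)^{1/2}$ |

Consider any sequence with $N\ge C_0KL$. The sharp breakdown point can be estimated with error $o(b)$ if and only if $Nb^2L^3/K\to\infty$. For $c^*$ it suffices that $Nb^2\to\infty$, because $hL\to0$ whenever $N\to\infty$ along such a sequence. Asymptotics with fixed $K$ and $b$ see only the last row of the table.

### 6.3 Confidence Bounds

Breakdown points are usually reported with a one-sided confidence interval. One might hope that such an interval could at least move past $c^*$ whenever the true gain is large. The next result rules this out.

**Theorem 2.** *Fix $A\ge1$ and $\rho\in(0,1)$, and let $\eta=1/(4A)$. There are constants $K_0$ and $\gamma_1>0$, depending only on $A$ and $\rho$, such that the following holds whenever*
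$$K\ge K_0,\qquad 0<b\le\frac{\gamma_1}{L^2},\qquad N\le\frac{\gamma_1K}{b^2L^3}.$$
*Let $\mathcal F$ be the set of distributions $P_{\theta,\eta}$ with $b/4\le\Delta\le b$, and let $a\in(0,1)$. Suppose a statistic $\hat c_{\rm low}$ satisfies $\mathbb P_P(\hat c_{\rm low}\le c^\#(P))\ge1-a$ for every $P\in\mathcal F$. Then some $P\in\mathcal F$ has*
$$c^\#(P)\ge A\,c^*(P)\qquad\text{and}\qquad \mathbb P_P\big(\hat c_{\rm low}>(1+\rho)\,c^*(P)\big)\le a+\rho .$$
*In contrast, $c^*\ge b/4$ on $\mathcal F$, and $c^*$ can be estimated on $\mathcal F$ with mean absolute error at most $2/\sqrt N$.*

In the range $b^{-2}\ll N\le\gamma_1K/(b^2L^3)$, the researcher learns $c^*$ with vanishing relative error. The sharp breakdown point may be $A$ times larger. Yet the chance of certifying even a factor $1+\rho$ can be barely above the significance level.

The threshold has the right order in the range covered by Theorem 1. Take $\kappa=\eta/8$ and let $\hat c$ attain the upper bound in part (a). By Markov's inequality, $\hat c-CR/a$ is a valid lower confidence bound on $\mathcal F$. Its ratio to $c^\#$ tends to one in probability when $Nb^2L^3/K\to\infty$.

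## 7 Conclusion

Under Assumptions 1–3, the breakdown point of Picchetti (2025) for the sign of the LATE is exact without covariates and can be very conservative with them. Recovering the gap requires learning the distribution across cells of the Balke–Pearl slacks, at a resolution comparable to the breakdown point itself. Theorem 1 gives the cost of doing so, and Theorem 2 shows that one-sided inference does not avoid it.

These are worst-case results, so gains may still be certified at particular distributions or under restrictions that link the cells. The estimators in Theorem 1 use the constants $\kappa$ and $b$ and are not tuned for practice. I have not determined the minimax rate for $N<C_0KL$, or for conclusions other than the sign.

## Appendix A

### Proof of Lemma 1

The restrictions apply cell by cell, so fix $x$. Two distributions $(g_0,g_1)$ on $\{0,1\}^2$ are the marginals of $(W(0),W(1))$ for some distribution of monotone response types if and only if
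$$g_1(y,1)\ge g_0(y,1)\quad\text{and}\quad g_0(y,0)\ge g_1(y,0),\qquad y=0,1.\tag{4}$$
Necessity is immediate. For sufficiency, give mass $g_0(y,1)$ to always-takers with outcome $y$, and mass $g_1(y,0)$ to never-takers with outcome $y$. The two remainders have equal total mass, and any coupling of them defines the compliers.

Let $\tilde f_z$ be the distribution of $W(z)$ given $Z=1-z$. A structure generating $P$ with these counterfactual distributions exists exactly when $(f_0,\tilde f_1)$ and $(\tilde f_0,f_1)$ both satisfy (4).

Put $e_z=p_{1-z}(\tilde f_z-f_z)$. Then $W(z)$ has distribution $f_z+e_z$, and
$$\mathbb P(Z=z\mid W(z)=w)=\frac{p_zf_z(w)}{f_z(w)+e_z(w)}.$$
Joint $c$-dependence is therefore equivalent to $-\alpha_zf_z\le e_z\le\beta_zf_z$. These inequalities imply $\tilde f_z>0$, because $\alpha_z<p_{1-z}$. Adding (4), the complete set of constraints is $\sum_we_z(w)=0$ and
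$$\begin{aligned}
-[\alpha_1f_1(y,1)\wedge p_0s(y,1)]&\le e_1(y,1)\le\beta_1f_1(y,1),\\
-\alpha_1f_1(y,0)&\le e_1(y,0)\le\beta_1f_1(y,0)\wedge p_0s(y,0),\\
-\alpha_0f_0(y,1)&\le e_0(y,1)\le\beta_0f_0(y,1)\wedge p_1s(y,1),\\
-[\alpha_0f_0(y,0)\wedge p_1s(y,0)]&\le e_0(y,0)\le\beta_0f_0(y,0).
\end{aligned}$$

The effect of assignment in the cell is
$$\Delta(x)-\sum_de_1(0,d)-\sum_de_0(1,d).$$
Consider a nonempty intersection of a box in $\mathbb R^4$ with the hyperplane of zero sum. The largest sum of two given coordinates is the smaller of two numbers: the sum of their upper limits, and minus the sum of the other two lower limits. Hence the two sums above have maxima $H_1$ and $H_0$. They are attained simultaneously, since $e_1$ and $e_0$ are constrained separately.

Nonemptiness of the first two intervals gives $p_0s_1\ge-\beta_1$ and $p_0s_0\ge-\alpha_1\ge-\beta_1$. Under Assumption 2, $e_0=e_1=0$ is feasible. ∎

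### Proof of Lemma 2

Continuity is clear, and the values at zero follow from Assumption 2. For $c\le\kappa/2$,
$$\frac{\partial\alpha_z}{\partial c}=\frac{p_z}{(p_z+c)^2}\ge\frac49,\qquad \frac{\partial\beta_z}{\partial c}=\frac{p_z}{(p_z-c)^2}\ge1.$$
In each branch of $H_1$ and $H_0$, the first term thus increases at rate at least $4\kappa/9$ and the second is nondecreasing. This remains true when $s_0=s_1=\infty$.

Both functions therefore decrease at rate at least $\kappa/2$, and both have a root at most $2\Delta/\kappa\le\kappa/4$. By Lemma 1, the root of $\tau^\#$ is $c^\#$. The remaining inequalities follow from $\Delta-2c/\kappa\le\tau^{LB}(c)\le\tau^\#(c)$. ∎

### Proof of Proposition 1

Let $c_0$ be the stated maximum and write $f_z(y)=\sum_df_z(y,d)$. Set
$$\tilde f_z(y,d)=f_z(y,d)\,f_{1-z}(y)/f_z(y).$$
Assumption 2 gives $f_1(y,1)/f_1(y)\ge f_0(y,1)/f_0(y)$, so $(f_0,\tilde f_1)$ and $(\tilde f_0,f_1)$ satisfy (4).

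In the resulting structure, $Y(D(1))$ and $Y(D(0))$ have the same distribution given $Z$, so $\tau_Y=0$. Moreover, $\mathbb P(Z=1\mid W(z)=(y,d))=\mathbb P(Z=1\mid Y=y)$. Hence $c^\#\le c_0$.

At $c=c^*$, the lower bound on $\mathbb P(Y(D(1))=1)$ used in (1) equals the upper bound on $\mathbb P(Y(D(0))=1)$. Call this number $m_1$ and let $m_0=1-m_1$. The formulas for the two bounds give
$$-\alpha_zf_z(y)\le m_y-f_z(y)\le\beta_zf_z(y)\qquad\text{for all }y,z.$$
Equivalently, $k_{zy}=p_zf_z(y)/m_y$ lies in $[p_z-c^*,p_z+c^*]$. Hence
$$\mathbb P(Z=1\mid Y=y)=\frac{k_{1y}}{k_{1y}+k_{0y}}\in[p_1-c^*,p_1+c^*].$$
Thus $c_0\le c^*\le c^\#$. ∎

### Proof of Lemma 3

Let $c=\mathsf c(t)$ with $t\in[0,1]$. In both arms $\beta=t/2$ and $\alpha=t/(2+2t)$. Hence $\alpha\le1/4$, $\alpha\le\beta\le2\alpha$ and $\alpha+\beta=(1-\alpha)t$.

The first branch of $8H_1$ is at most $5\alpha/2$, and the second is at least $9\beta/2$. The first branch of $8H_0$ is at most $2\beta\le4\alpha$. Since $s_0\ge1/2$, the second equals $(7-\eta)\alpha$. So the first branches are active, both in (2) and when $s_0=s_1=\infty$. This gives
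$$8H_1=\alpha\eta+[\alpha(1+\theta_x)\wedge\theta_x/2],\qquad 8H_0=\beta\eta+[\beta\wedge\theta_x/2].$$
Both minima switch at $\theta_x=t$. Therefore
$$8\tau^\#(c)=(1-\alpha)G_\theta(t),\qquad 8\tau^{LB}(c)=(1-\alpha)\big[\bar\theta-(1+\eta)t\big].$$
With Lemma 1, this proves the formulas for $c^\#$ and $c^*$.

Condition (3) implies joint $c$-dependence, so it remains to attain $\tau^\#(c)$ under (3). That condition requires the ratio of each type's probability given $Z=1$ to its probability given $Z=0$ to lie in $[(1+t)^{-1},1+t]$. Give noncompliers $Y(0)=Y(1)$, and start with four types.

| Type | $8\times$ probability given $Z=0$ | Ratio |
|---|---|---|
| Always-taker, outcome 1 | $1$ | $1+(\theta_x\wedge t)$ |
| Never-taker, outcome 1 | $\eta/(1+t)$ | $1+t$ |
| Complier, $Y(0)=1$, $Y(1)=0$ | $\eta t/(1+t)$ | $1+t$ |
| Complier, $Y(0)=0$, $Y(1)=1$ | $(\theta_x-t)_+/(1+t)$ | $1+t$ |

These types have total probability $m\le5/16$ given $Z=0$, and $m'\in[m,(1+t)m]$ given $Z=1$. Since $m(2+t)\le1$, the number $k=(1-m')/(1-m)$ lies in $[(1+t)^{-1},1]$.

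Give the ratio $k$ to the three types whose outcomes are all zero. Given $Z=0$, assign probability $1/8$ to the always-takers, $1/(8k)\le1/4$ to the never-takers, and the positive remainder to the compliers. This reproduces $P_{\theta,\eta}$. The effect of assignment in cell $x$ is $(1-\alpha)[(\theta_x-t)_+-\eta t]/8$, as required. ∎

### Proof of Proposition 2

By Chernoff bounds, with probability at least $1-4Ke^{-N/(16K)}\to1$, each pair $(x,z)$ has between $N/(4K)$ and $N/K$ observations. Condition on values of $(X_i,Z_i)_{i\le N}$ with this property.

Then $\hat p_{z|x}\ge1/5$, so $\hat\alpha_z,\hat\beta_z\le10c$ for $c\le1/10$. The first branches of $H_1$ and $H_0$ show that the sample analogue of (2) is at least
$$\sum_x\hat q_x\big[\hat\Delta(x)+(-\hat s_1(x))_+\big]-20c .$$
Both $\hat\Delta(x)$ and $\hat s_1(x)$ have mean zero and variance of order $K/N$. The fourth moment of $\hat s_1(x)$ is $O(K^2/N^2)$. By Hölder's inequality,
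$$\mathbb E(-\hat s_1)_+=\tfrac12\mathbb E|\hat s_1|\ge\frac{(\mathbb E\hat s_1^2)^{3/2}}{2(\mathbb E\hat s_1^4)^{1/2}}\gtrsim\sqrt{K/N}.$$
The cells are independent, so the sum has mean $\gtrsim\sqrt{K/N}$ and variance $O(1/N)$. Chebyshev's inequality completes the proof. ∎

### Proof of Proposition 3

*Step 1: cell sizes and the linear part.* Let $N_x$ be the number of observations in cell $x$, and let $\hat q_x=N_x/N$. Let $\mathcal E$ be the event that $\kappa N/(2K)\le N_x\le2N/(\kappa K)$ for all $x$. For large $C_0$, Chernoff bounds give
$$\mathbb P(\mathcal E^c)\le2Ke^{-\kappa N/(8K)}\le C/N.$$
Set the estimators to zero on $\mathcal E^c$. On $\mathcal E$, they have the form
$$\sum_x\hat q_x\big[\hat\Delta(x)-\hat F_x\big].$$
Here $\hat\Delta(x)$ is the difference of sample means, taken to be zero if an arm is empty. The term $\hat F_x$ is defined in Step 2 and uses only cell $x$.

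The bracketed terms in (1) and (2) lie in $[-1,1]$. Replacing $q_x$ by $\hat q_x$ in those formulas thus costs at most $1/N$ in mean square.

Now condition on covariate values in $\mathcal E$. The $\hat\Delta(x)$ are independent, with bias at most $2(1-\kappa)^{N_x}\le C/N$ and variance at most $C/N_x$. So $\sum_x\hat q_x[\hat\Delta(x)-\Delta(x)]$ has mean square at most $C/N$.

*Step 2: the nonlinear part in one cell.* Put $B=2c/\kappa\le1$, $\mu_z=p_zf_z$ and $S_j=p_0p_1s_j$. Lemma 1 gives $S_j\ge-B$. We have
$$p_1H_1=\min\big\{\alpha_1\mu_1(1,0)+[\alpha_1\mu_1(1,1)\wedge S_1],\ \ \beta_1\mu_1(0,1)+[\beta_1\mu_1(0,0)\wedge S_0]\big\},$$
and similarly for $p_0H_0$.

View $F=H_1+H_0$ as a function of twelve separate nonnegative coordinates: $p_0$, $p_1$, the eight numbers $\mu_z(y,d)$, and the two numbers $(S_j+B)/2$. Extend $F$ to $[0,\infty)^{12}$ by clipping $p_z$ to $[\kappa,1]$ and $\mu_z$ to $[0,1]$.

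On this domain $\alpha_z,\beta_z\le B$, their derivatives in $p_z$ are $O(c)$, and $|p_zH_z|\le2B$. So $F$ satisfies condition (7) of Lemma 6, with $(\lambda_j,B_j)=(Cc,1)$ for the first ten coordinates and $(\lambda_j,B_j)=(C,B)$ for the last two.

Each coordinate is the mean of a $[-1,1]$-valued function of one or two observations. Indeed, if $Z'$ is the instrument of a second observation in the same cell, then
$$S_1=\mathbb E[(Z-Z')YD],\qquad S_0=\mathbb E[(Z'-Z)(1-Y)(1-D)].$$
Let $n=\lfloor\kappa N/(56K)\rfloor$, which is at least $L$ for large $C_0$. On $\mathcal E$ each cell contains the $28n$ observations needed for $2n$ independent variables per coordinate. Let $\hat F_x$ be the estimator in Lemma 6. The parameter $\ell$ of that lemma is of order $hL^2$.

*Step 3: averaging.* By Lemma 6, the bias of $\hat F_x$ is at most
$$C\big(\min\{\sqrt{ch},hL\}+c\,hL+hL^2e^{-L}\big)\le C\big(\min\{\sqrt{ch},hL\}+h\big).$$
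The last step uses $c\le1$ and $hL^2=\sqrt{KL/N}\le1$.

Let $\Lambda=\sum_j\lambda_j\le C$. Conditional independence of the cells and $\sum_x\hat q_x^2\le C/K$ bound the standard deviation of $\sum_x\hat q_x\hat F_x$ by
$$C\Lambda hL^2e^{L/4}K^{-1/2}\le C\Lambda h.$$
Since $N^{-1/2}\le Ch$, this proves the bound for $\hat\tau^\#$.

For $\hat\tau^{LB}$, set $S_0=S_1=\infty$ and drop the last two coordinates. Then $\Lambda\le Cc$, and the bias and standard deviation of the nonlinear part are both at most $Cc\,hL$. ∎

### Proof of Theorem 1

*Upper bounds.* Let $\tau$ be either $\tau^\#$ or $\tau^{LB}$, and let $c_\tau\le2b/\kappa$ be its root. Let $\hat\tau$ be the corresponding estimator from Proposition 3, which is continuous in $c$ by construction. Let $\sigma$ bound its root mean square error on $(0,2b/\kappa]$. Define
$$\hat c=\int_0^{2b/\kappa}\mathbf 1\{\hat\tau(c)>0\}\,dc .$$
Lemma 2 gives $|\tau(c)|\ge\kappa|c-c_\tau|/2$. By Markov's inequality and Fubini's theorem,
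$$\mathbb E|\hat c-c_\tau|\le\int_{\mathbb R}\min\left\{1,\frac{4\sigma^2}{\kappa^2(c-c_\tau)^2}\right\}dc=\frac{8\sigma}{\kappa}.$$
This proves (b), and the upper bound in (a) when $b\ge h$. When $b<h$ we have $R=b$, and $\hat c=0$ suffices.

*Lower bound for large $K$.* Set
$$r=2\lceil3L/2\rceil\in[3L,5L],\qquad g=\min\left\{\frac b3,\ \frac1{r^2}\sqrt{\frac{rK}{11N}}\right\},\qquad J=\min\left\{\frac r2,\ \Big\lfloor\sqrt{b/(3g)}\Big\rfloor\right\}\ge1 .$$
Apply Lemma 4 with $\lambda=1/2$ and an absolute constant $\gamma\le\min\{1/30,\ 1/(100C_1)\}$. Then $M=gr^2$ satisfies the conditions of Lemma 5, provided $C_0\ge2$. Also,
$$gJ^2\le u\le3gJ^2\le b,\qquad 2u\le M,\qquad \varepsilon\le2\gamma u.$$
The second entry in the definition of $g$ is of order $h$. Considering each entry in turn gives
$$\varepsilon\ge\gamma\min\big\{gr/2,\ \sqrt{bg/3}\big\}\gtrsim R.\tag{5}$$

Under prior $i\in\{0,1\}$, draw the $\theta_x$ independently from the equal mixture of $\nu_i$ and a point mass at $2u$. The two mixtures are supported on $[0,M]$ and share their first $r$ moments. Let $t_0=u+\varepsilon/2$ and define $\eta$ by
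$$\eta t_0=\tfrac12(u-\varepsilon/2)+\varepsilon/16 .$$
Then $\eta\in[1/4,1/2]$, so Assumption 1 holds.

By Lemma 4, the mean of $(\theta_x-t_0)_+$ under prior $i$ is within $\varepsilon/100$ of $\frac12(u-\varepsilon/2)+i\varepsilon/8$. So the mean of $G_\theta(t_0)$ is within $\varepsilon/100$ of $(2i-1)\varepsilon/16$. The mean of $\bar\theta$ is at most $2u$.

Both $G_\theta(t_0)$ and $\bar\theta$ have standard deviation at most
$$M/\sqrt K\le\varepsilon r^2/(\gamma\sqrt K).$$
For $K$ above an absolute constant $K_1\ge5$, both are within $\varepsilon/100$ of their means with prior probability at least $0.9$.

On that event $P_{\theta,\eta}\in\mathcal P(K,b)$ and $(2i-1)G_\theta(t_0)\ge\varepsilon/32$. Hence $(2i-1)(t^\#-t_0)\ge\varepsilon/64$. Since $\mathsf c'\ge1/9$ on $[0,1]$, Lemma 3 gives
$$(2i-1)\big(c^\#-\mathsf c(t_0)\big)\ge\varepsilon/576 .$$

Given any estimator $\hat c$, consider the test $\mathbf 1\{\hat c>\mathsf c(t_0)\}$ between the two priors. By Lemma 5, its two error probabilities sum to at least $1-1/K$, so one of them is at least $0.4$. Under that prior, with probability at least $0.3$, the test errs and the event above occurs. The maximal risk over the family is therefore at least $0.3\,\varepsilon/576$, and (5) gives the claim.

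*Lower bound for $K\le K_1$.* Take $\eta=1/2$. Compare $\theta\equiv0$ with $\theta\equiv\theta_0$, where $\theta_0=\frac12\min\{b,N^{-1/2}\}$. Both distributions belong to $\mathcal P(K,b)$, and their values of $t^\#$ differ by $2\theta_0/3$. The $\chi^2$ divergence between the samples is at most $(1+\theta_0^2)^N-1<1/3$. The same testing argument gives a risk $\gtrsim\theta_0$. Finally, $R\le\min\{b,hL\}\le2\sqrt{K_1}\,\theta_0$. ∎

### Proof of Theorem 2

Let $\sigma=\min\{\eta,\rho/3\}$ and $\gamma=\min\{1/30,\ \sigma\eta/(4C_1)\}$. Apply Lemma 4 with
$$r=\lceil3L\rceil,\qquad J=0,\qquad\lambda=\eta,\qquad g=\frac{4b}{\eta\gamma}.$$
Then $u=0$, $\eta\varepsilon=4b$ and $M=4br^2/(\eta\gamma)$. For small enough $\gamma_1$, the restrictions on $b$ and $N$ give $M\le1/2$ and $NM^2/K\le r/11$. So Lemma 5 applies.

Under prior $i$, draw the $\theta_x$ independently from $\nu_i$. By Lemma 4, their mean is within $\sigma b$ of $4b$. Under $\nu_1$, the mean of $(\theta_x-\varepsilon/3)_+$ is at least $8b/3-\sigma b$. Under $\nu_0$, we have $\theta_x\ge4b$ almost surely. Define
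$$\begin{aligned}
E_0&=\Big\{|\bar\theta-4b|\le4\sigma b,\ \ \min_x\theta_x\ge4b\Big\},\\
E_1&=\Big\{|\bar\theta-4b|\le4\sigma b,\ \ K^{-1}\textstyle\sum_x(\theta_x-\varepsilon/3)_+\ge4b/3\Big\}.
\end{aligned}$$
The averages here have standard deviation at most $4br^2/(\eta\gamma\sqrt K)$. We may therefore choose $K_0\ge4/\rho$ so that $E_i$ has probability at least $1-\rho/4$ under prior $i$.

On either event, $P_{\theta,\eta}\in\mathcal F$ and
$$t^*\in[t_-,t_+],\qquad t_\pm=\frac{4b(1\pm\sigma)}{1+\eta},\qquad t_+\le4b .$$
Since $\mathsf c$ is concave and $\mathsf c(0)=0$, we also have
$$\mathsf c(t_+)\le(t_+/t_-)\,\mathsf c(t_-)\le(1+\rho)c^*.$$

On $E_0$, every $\theta_x$ is at least $t^*$. Hence $G_\theta(t^*)=0$ and $c^\#=c^*\le\mathsf c(t_+)$.

On $E_1$, we have $G_\theta(\varepsilon/3)\ge0$, so $t^\#\ge\varepsilon/3\ge4At^*/3$. Since $t/5\le\mathsf c(t)\le t/4$ on $[0,1/2]$, it follows that $c^\#\ge Ac^*$.

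Consider the event $\{\hat c_{\rm low}>\mathsf c(t_+)\}$. Under prior $0$ its probability is at most $a+\rho/4$, by coverage on $E_0$. By Lemma 5, its probability under prior $1$ is at most $a+\rho/2$.

Suppose its probability exceeded $a+\rho$ at every $\theta\in E_1$. Then $a+\rho<1$, and its probability under prior $1$ would exceed $(a+\rho)(1-\rho/4)\ge a+3\rho/4$. This is a contradiction, so some $\theta\in E_1$ has both required properties.

For the last statement, on $\mathcal F$ we have $\bar\theta\ge2b$, so $c^*\ge t^*/5\ge b/4$. Also $\bar\theta=16\,\mathbb E[ZYD]-1$, and the corresponding sample mean has standard deviation at most $5/\sqrt N$. Clip it to $[0,1/2]$ and apply the $\frac14$-Lipschitz map $\bar\theta\mapsto\mathsf c(\bar\theta/(1+\eta))$. ∎

## Appendix B

The first lemma shows that a point mass and a narrow spread around it can be given many common moments by a small correction.

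**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $r\ge2$ and $0\le J\le r/2$ be integers. Let $g>0$, $\lambda\in(0,1)$ and $0<\gamma\le1/30$. Put*
$$M=gr^2,\qquad u=M\sin^2\frac{\pi J}{2r},\qquad\varepsilon=\gamma g(J+1).$$
*There are probability measures $\nu_0,\nu_1$ on $[0,M]$ with the same first $r$ moments such that, for every $1$-Lipschitz function $\varphi$,*
$$\left|\int\varphi\,d\nu_0-\varphi(u+\lambda\varepsilon)\right|\le C_1\gamma\varepsilon,\qquad\left|\int\varphi\,d\nu_1-(1-\lambda)\varphi(u)-\lambda\varphi(u+\varepsilon)\right|\le C_1\gamma\varepsilon .$$
*If $J=0$, then $\nu_0$ is supported on $[\lambda\varepsilon,M]$.*

**Proof.** Let $\delta=g(J+1)$, and let $t(v)=M\sin^2(\pi v/(2r))$ for $v\in[0,r]$. Then $u=t(J)$ and $u+\varepsilon\le M$. Let $\omega(t)=T_r(1-2t/M)$, where $T_r$ is the Chebyshev polynomial, so that $\omega(t(v))=\cos\pi v$.

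The zeros of $\omega$ are $t_j=t(v_j)$, with $v_j=j-1/2$ for $j=1,\dots,r$. At these points,
$$\frac1{|\omega'(t_j)|}=\frac{M\sin(\pi v_j/r)}{2r}\le2gv_j .$$
Use $\sin^2x-\sin^2y=\sin(x-y)\sin(x+y)$, together with $\sin x\ge2x/\pi$ on $[0,\pi/2]$ and $\sin x\ge x/4$ on $[0,3\pi/4]$. This gives
$$|t(v)-u|\ge\frac g3\,|v-J|\,(v+J).\tag{6}$$

Inequality (6) has two consequences. First, $|t_j-u|\ge\delta/12\ge2\varepsilon$ for every $j$. Second, if $t(v)\in[u,u+\varepsilon]$, then $(v-J)^2\le3\gamma$, and so
$$1-15\gamma\le\frac{\omega(t(v))}{\omega(u)}=\cos\pi(v-J)\le1.$$

The polynomial
$$\Omega(t)=\omega(t)(t-u)(t-u-\lambda\varepsilon)(t-u-\varepsilon)$$
has $r+3$ simple zeros. Let $w$ be the signed measure with mass $\lambda(1-\lambda)\varepsilon^2\omega(u)/\Omega'(t)$ at each zero $t$. It is a multiple of a divided difference of order $r+2$, so it annihilates all polynomials of degree at most $r+1$. Its three central masses are
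$$w(u)=1-\lambda,\qquad w(u+\lambda\varepsilon)=-1+O(\gamma),\qquad w(u+\varepsilon)=\lambda(1+O(\gamma)).$$
The first and third are positive, and the second is at most $-1$.

Each $t_j$ is at distance at least $|t_j-u|/2$ from the three central nodes. Hence $|w(t_j)|\le4\varepsilon^2gv_j/|t_j-u|^3$. By (6),
$$\sum_j|w(t_j)|\,|t_j-u|\le\frac{36\varepsilon^2}{g}\sum_j\frac1{(v_j-J)^2(v_j+J)}\le\frac{72\pi^2\varepsilon^2}{\delta}=O(\gamma\varepsilon).$$
It follows that $\sum_j|w(t_j)|=O(\gamma^2)$.

The positive and negative parts of $w$ thus have a common mass that is at least one and equals $1+O(\gamma)$. Normalize them to obtain $\nu_1$ and $\nu_0$, respectively. For the two inequalities we may assume $\varphi(u)=0$, and they then follow from the last two displays. If $J=0$, every $t_j$ exceeds $\varepsilon$ and $w(0)>0$, which gives the claim about the support. ∎

The next lemma shows that matching moments hides the prior.

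**Lemma 5.** *Let $\nu_0,\nu_1$ be probability measures on $[0,M]$ with the same first $r$ moments. Suppose $r\ge3L$, $M\le1/2$ and $NM^2/K\le r/11$. Then, for every $\eta\in(0,1]$, the two mixtures $\int P_{\theta,\eta}^{\otimes N}\,d\nu_i^{\otimes K}(\theta)$ are within $1/K$ in total variation.*

**Proof.** The distribution of $(X_i,Z_i)_{i\le N}$ does not depend on $\theta$, so condition on these variables. Both mixtures are then products over cells. In cell $x$, only the $n_x$ observations with $Z=1$ depend on $\theta_x$.

Relative to $\theta_x=0$, their likelihood ratio is $\prod_i(1+\theta_x\psi(Y_i,D_i))$. Here $\psi(1,1)=1$, $\psi(0,1)=-1/(6-\eta)$, and $\psi=0$ otherwise. Under $\theta_x=0$, the variable $\psi$ has mean zero and $|\psi|\le1$.

Expand the product. Products of $\psi$ over distinct sets of observations are orthogonal, and the terms of degree at most $r$ cancel between the two mixtures. So the squared $L^2$ distance between the mixed likelihood ratios is at most $\sum_{k>r}\binom{n_x}kM^{2k}$.

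Since $\mathbb E\binom{n_x}k=\binom Nk(2K)^{-k}\le(eN/(kK))^k$, the expectation of this bound is at most $\sum_{k>r}4^{-k}\le4^{-r}$. By the Cauchy–Schwarz inequality and subadditivity over cells, the total variation distance is at most $K2^{-r}\le1/K$. ∎

The last lemma constructs the estimator used within each cell.

**Lemma 6.** *Let $v\in[0,1]^m$, and let $n\ge L\ge1$ with $n$ an integer. For each $j\le m$ we observe $2n$ variables in $[-1,1]$ with mean $v_j$, and all these variables are independent. Suppose $F:[0,\infty)^m\to\mathbb R$ satisfies*
$$|F(v')-F(v'')|\le\sum_j\lambda_j\,\big|(v_j'\wedge B_j)-(v_j''\wedge B_j)\big|\qquad\text{for all }v',v''.\tag{7}$$
*Put $\ell=\sqrt{8L/n}$ and $\Lambda=\sum_j\lambda_j$. There is an estimator $\hat F$ such that*
$$|\mathbb E\hat F-F(v)|\le\frac CL\sum_j\lambda_j\sqrt{\ell\,(B_j\wedge\ell)}+C\Lambda\ell e^{-L},\qquad\mathbb E\big[\hat F-F(v)\big]^2\le C\Lambda^2\ell^2e^{L/2}.$$
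*The constant $C$ depends only on $m$.*

**Proof.** Let $r=\lfloor\epsilon_0L\rfloor$, where $\epsilon_0\in(0,1]$ depends only on $m$ and is chosen below.

*Localization.* Let $\tilde v_j$ be the mean of the first $n$ variables for coordinate $j$. Put $o_j=(\tilde v_j-\ell)_+$ and $\zeta_j=|\tilde v_j-v_j|/\ell$. Because $v_j\ge0$, we have $|v_j-o_j|\le\ell(1+\zeta_j)$, and $\zeta_j\le1$ implies $v_j\in[o_j,o_j+2\ell]$. Hoeffding's bounds give
$$\mathbb P(\zeta_j>1)\le2e^{-4L},\qquad\mathbb Ee^{s\zeta_j}\le2e^{s^2/(16L)}\quad(s>0).\tag{8}$$

*Approximation.* Let $k=\lfloor r/2\rfloor+1$. Let $\xi_1,\dots,\xi_m$ be independent, with the Jackson density proportional to $(\sin(k\xi/2)/\sin(\xi/2))^4$ on $[-\pi,\pi]$. This density is an even trigonometric polynomial of degree at most $r$, and $\mathbb E|\xi_j|\le C/(r+1)$ (DeVore and Lorentz, 1993, Chapter 7). Define
$$Q(\cos\phi_1,\dots,\cos\phi_m)=\mathbb E_\xi F(V),\qquad V_j=o_j+\ell\big(1-\cos(\phi_j+\xi_j)\big).$$
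The right side is an even trigonometric polynomial in each $\phi_j$. So $Q$ is a polynomial of degree at most $r$ in each variable.

Let $z_j=(o_j+\ell-v_j)/\ell$, and suppose all $\zeta_j\le1$. Then $z_j=\cos\phi_j$ for some $\phi_j$, and $|V_j-v_j|\le\ell|\xi_j|$.

For a second bound, write $V_j=o_j+U^2$ with $U=\sqrt{2\ell}\,|\sin((\phi_j+\xi_j)/2)|$. Since $o_j\ge0$, the map $U\mapsto(o_j+U^2)\wedge B_j$ is $2\sqrt{B_j}$-Lipschitz. Hence
$$|(V_j\wedge B_j)-(v_j\wedge B_j)|\le\sqrt{2B_j\ell}\,|\xi_j|.$$
Combining the two bounds with (7), on this event we have
$$|Q(z)-F(v)|\le\frac C{r+1}\sum_j\lambda_j\sqrt{\ell\,(B_j\wedge\ell)}.\tag{9}$$

*Unbiased estimation of $Q(z)$.* If $r=0$, let $\hat F$ be the constant $Q$. Otherwise, split the other $n$ variables for coordinate $j$ into $r$ blocks of size $\lfloor n/r\rfloor$, with means $\bar v_{ji}$. Put $\hat z_{ji}=(o_j+\ell-\bar v_{ji})/\ell$.

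Given the pilot sample, the $\hat z_{ji}$ are independent, with mean $z_j$ and variance at most $2r/(n\ell^2)\le1$. Define $\hat F$ by replacing each power $z_j^i$ in $Q$ by $\hat z_{j1}\cdots\hat z_{ji}$. Its conditional mean is $Q(z)$.

*Second moment.* On $[-1,1]^m$ we have $|Q-F(o)|\le2\Lambda\ell$. The coefficients of $Q-F(o)$ in the tensor Chebyshev basis are therefore at most $2^{m+1}\Lambda\ell$ in absolute value. The absolute monomial coefficients of $T_i$ sum to at most $3^i$. Hence those of $Q-F(o)$ sum to at most $C^{r+1}\Lambda\ell$.

Since $|z_j|\le2+\zeta_j$, each estimated monomial has conditional $L^2$ norm at most $\prod_j(3+\zeta_j)^r$. Also, $|F(o)-F(v)|\le\Lambda\ell\max_j(1+\zeta_j)$. Therefore
$$\mathbb E\big[\hat F-F(v)\big]^2\le C^{r+1}\Lambda^2\ell^2\prod_j\mathbb E(3+\zeta_j)^{2r+2}\le C_2^{\,r+1}\Lambda^2\ell^2 .$$
The last step uses $(3+\zeta)^{2r+2}\le9^{r+1}e^{(r+1)\zeta}$, the bound (8), and $r+1\le2L$. The constant $C_2>1$ depends only on $m$. Choosing $\epsilon_0\le1/(2\log C_2)$ gives the stated bound on the second moment.

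*Bias.* On the event that all $\zeta_j\le1$, use (9) and $r+1\ge\epsilon_0L$. By (8) and the Cauchy–Schwarz inequality, the complementary event contributes at most $C\Lambda\ell e^{L/4}e^{-2L}\le C\Lambda\ell e^{-L}$. ∎
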